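# Singly Exponential Formulas for Subadditive Duals and Value Functions of Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow showed that a formula for an optimal subadditive dual of a pure integer program can need exponential length. The upper bound obtained from Chvátal rank is doubly exponential, even for a fixed number of variables. We study how far their lower bound can be raised.

Consider programs with objective bounded below and an integer m × n matrix of rank m, whose largest m × m minor has absolute value Δ. We show: (1) Every feasible right-hand side has an optimal dual of singly exponential length, and one formula of singly exponential length gives the value at all feasible right-hand sides; (2) For fixed n ≥ 4, the worst-case number of round-ups in either kind of formula is Δ^{1+o(1)}, so the example of Blair and Jeroslow is extremal up to a power of log Δ; (3) With d = n − m, some programs with integrality gap γ and exponentially many rows need γ2^{d−1}/d² − 1 round-ups.

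**Key Words**

1. Integer programming
2. Subadditive duality
3. Formula length

---

Our subject is the length of closed-form expressions for the integer program

$$(\mathrm{IP}_b)\qquad z(b)=\min\{cx \mid Ax=b,\ x\ge 0,\ x \text{ integer}\}.$$

Here $A=[a_j]$ is an integer $m\times n$ matrix of rank $m$, and $c$ is rational. We put $d=n-m\ge1$, let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$, and let $L$ be the binary size of $(A,c)$. Throughout, $Ax=0$ and $x\ge0$ are assumed to imply $cx\ge0$. Logarithms are to base 2.

Blair and Jeroslow [3] proved that $z$ agrees, on feasible right-hand sides, with a formula built from linear functions by nonnegative combinations, round-ups and maxima. For a single right-hand side, a formula without maxima certifies optimality. In [4, Section 6] they gave a four-variable program for which any such certificate has $\Delta/4$ nested round-ups, and so has length exponential in $L$.

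Their argument counts the round-ups on one branch of the formula, and one might expect the whole formula to be exponentially larger. The usual constructions [6], [8] improve the objective bound one unit at a time, and each improvement uses the previous bound several times. This is harmless in a proof that may reuse its lines, but a formula must repeat the derivation at each use. Unfolding a proof of the rank guaranteed by Cook, Gerards, Schrijver and Tardos [9] thus gives doubly exponential length, even for fixed $n$. We know of no better published bound. The network representation in [1] likewise has size exponential in the rank.

We show that the second exponential is never needed. Put

$$\Gamma=(2d+\log\Delta)^{O(d^6)},\tag{1.1}$$

where the implied constant is absolute. Every feasible $b$ has an optimal dual with at most $\Delta\Gamma$ round-ups (Theorem 5.1). On feasible right-hand sides, the value function has a formula of length $2^{L^{O(1)}}$. For fixed $n$, it has one with $\Delta(2+\log\Delta)^{O(1)}$ round-ups (Theorem 5.2).

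The main device is in Section 4. It raises the bound by one unit while using the previous formula exactly once. It does no harm at the other right-hand sides in a prescribed finite set, which lets many of them share a formula. Section 3 supplies the infeasibility certificates that it needs. Section 6 proves a lower bound in which the integrality gap is multiplied by an exponential in $d$.

## 2. Background

A *Chvátal expression* is built from rational linear functions $\lambda v$ by sums, nonnegative rational multiples and round-ups $\lceil\cdot\rceil$. A *Gomory expression* may also use maxima. Expressions are trees, so a subexpression used twice is written twice. *Length* includes the binary size of all coefficients.

Every Chvátal expression $F$ is subadditive and has $F(0)=0$. It is an *optimal dual* for $b$ if $F(a_j)\le c_j$ for all $j$ and $F(b)=z(b)$.

We shall sometimes drop sign constraints. For $J\subseteq\{1,\dots,n\}$ and a cost vector $w$, let

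$$z_{J,w}(b)=\min\{wx\mid Ax=b,\ x\in\mathbb Z^n,\ x_j\ge0\text{ for }j\notin J\}.$$

Call $F$ *$(J,w)$-feasible* if $F(a_j)\le w_j$ for all $j$ and $F(-a_j)\le -w_j$ for $j\in J$. Subadditivity then gives weak duality:

$$F(b)\le z_{J,w}(b).\tag{2.1}$$

**Theorem 2.1:** ([4, Theorem 6.7]) For a positive integer $h$, let

$$A=\begin{pmatrix}2h&-1&-1&0\\-2h&-1&0&-1\end{pmatrix},\qquad b=\begin{pmatrix}0\\-2h\end{pmatrix},\qquad c=(0,-1,0,0).$$

Every optimal dual has at least $h=\Delta/4$ nested round-ups.

**Theorem 2.2:** (Flatness, [14]) There is an integer $\omega=O(d\log^3 2d)$ with the following property. If a nonempty rational polyhedron in $\mathbb R^k$, $1\le k\le d$, has no integer point, then some nonzero integer linear function varies by at most $\omega$ on it.

The theorem is usually stated for convex bodies. To obtain this form, add the linear span of the recession cone, which creates no integer point. Then factor out that span and slightly enlarge the resulting polytope.

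We use linear programming duality, Hermite normal form and the standard size estimates as in [15]. We also use the integer Farkas lemma: if a system of rational equations has no integer solution, some rational combination of the equations has integer coefficients and a non-integer right-hand side.

**Lemma 2.3:** There are a rational matrix $R$, of size polynomial in that of $A$, and an integer $n\times d$ matrix $H$, with entries at most $d\Delta^2$ in absolute value, such that for $v\in A\mathbb Z^n$ the integer solutions of $Ax=v$ are the vectors $Rv+Hy$, $y\in\mathbb Z^d$.

*Proof:* The Hermite normal form of $A$ gives $R$. Fix a basis of $A$. Projection onto the nonbasic coordinates maps the integer kernel of $A$ bijectively onto a sublattice of $\mathbb Z^d$ of index at most $\Delta$. The Hermite basis of this sublattice has entries in $[0,\Delta]$. Lift it to obtain $H$, and bound the basic coordinates by Cramer's rule.

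Q.E.D.

## 3. A Short List of Shallow Infeasibility Tests

In this section $M$ is an integer $\nu\times d$ matrix with rows $M_i$, whose entries have absolute value at most an integer $E\ge1$. For $\beta\in\mathbb Z^\nu$ we consider

$$K=\{y\in\mathbb R^d\mid My\ge\beta\}.$$

A quantity is *polylogarithmic* if it is at most $(2+\log E)^C$, where $C$ depends only on $\nu$ and $d$.

When $K$ has no integer point, we need a refutation whose depth is polynomial in $d$ and whose cut directions come from a polylogarithmic list independent of $\beta$. The depth $d^{O(d)}$ of [8] (see also [10]) is too large, so we prove what is required, without trying to optimize the exponent. Short lists of flat directions for varying right-hand sides go back to Kannan [13], and the dyadic boxes below are in the manner of Hayes and Larman [12].

Put $Q_0=(dE)^d$. Take any set $I$ of linearly independent rows and any integer powers of two $\epsilon_i\in[1/Q_0,1]$, $i\in I$. Choose a maximal linearly independent set among the integer vectors in the box

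$$\Big\{\sum_{i\in I}\mu_iM_i \;\Big|\; 0\le\mu_i\le\epsilon_i\Big\}.\tag{3.1}$$

Let $\mathcal D$ be the union of the chosen sets. It depends only on $M$ and has polylogarithmic cardinality.

**Lemma 3.1:** Suppose that $K$ has no integer point and $p\in K$. Put $\operatorname{dep}(\pi)=\pi p-\inf_{y\in K}\pi y$. Then the system

$$\pi y=\pi p\qquad(\pi\in\mathcal D,\ \operatorname{dep}(\pi)\le 2d\omega)$$

has no integer solution.

*Proof:* The function $\operatorname{dep}$ is nonnegative, subadditive and positively homogeneous. We first construct independent integer vectors $\pi_1,\pi_2,\dots$ and real vectors $\tilde\pi_1,\tilde\pi_2,\dots$ with

$$\operatorname{dep}(\tilde\pi_k)\le\omega,\qquad \pi_k\in\tilde\pi_k+\sum_{i<k}[0,1)\,\tilde\pi_i.\tag{3.2}$$

Given $k\ge0$ of them, let $V=\{y\mid\pi_iy=\pi_ip,\ i\le k\}$. Stop if $V$ has no integer point.

Otherwise $V$ has positive dimension, since $p$ is not integral. Apply Theorem 2.2 in the affine lattice $V\cap\mathbb Z^d$. This gives an integer vector $\pi$, nonconstant on $V$, which varies by at most $\omega$ on $K\cap V$. By linear programming duality, some $\tilde\pi_{k+1}\in\pi+\operatorname{span}(\pi_1,\dots,\pi_k)$ has $\operatorname{dep}(\tilde\pi_{k+1})\le\omega$. Subtracting from $\pi$ suitable integer multiples of $\pi_k,\dots,\pi_1$, in that order, gives $\pi_{k+1}$ as in (3.2).

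The process stops with $k\le d$, and each $\operatorname{dep}(\pi_i)\le d\omega$. It now suffices to show that any nonzero integer $\pi$ with $\operatorname{dep}(\pi)$ finite is spanned by vectors $\pi'\in\mathcal D$ with $\operatorname{dep}(\pi')\le2\operatorname{dep}(\pi)$.

A basic optimal dual solution gives independent rows and numbers $\mu_i>0$ with

$$\pi=\sum_{i\in I}\mu_iM_i,\qquad \operatorname{dep}(\pi)=\sum_{i\in I}\mu_i(M_ip-\beta_i).$$

By Cramer's rule, $\mu_i\ge1/Q_0$. Let $\epsilon_i$ be the least power of two that is at least $\min\{\mu_i,1\}$. Since $\epsilon_i\le2\mu_i$, every $\pi'$ in the box (3.1) has $\operatorname{dep}(\pi')\le2\operatorname{dep}(\pi)$. The box contains the integer vector $\sum(\mu_i-\lfloor\mu_i\rfloor)M_i$ and each $M_i$ with $\mu_i\ge1$. Hence its integer vectors span $\pi$.

Q.E.D.

For a finite set $\mathcal A\subseteq\mathbb Z^d$, an *$\mathcal A$-round* adds to a polyhedron $P$ all cuts $uy\ge\lceil\min_P uy\rceil$, $u\in\mathcal A$, for which the minimum exists. The operation is monotone in $P$. Set

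$$N=2d\omega+1,\qquad r=3(dN^2+1)+1=O(d^6).$$

The next proof lowers a common bound on the tangents of a convex function. Bhardwaj and Narayanan [2] use a scheme of this kind, with a logarithmic barrier, to bound split rank.

**Lemma 3.2:** There is a set $\mathcal A$ of polylogarithmic cardinality, depending only on $M$, such that $r-1$ successive $\mathcal A$-rounds make $K$ empty whenever $K$ has no integer point.

*Proof:* Assume $K\ne\emptyset$. Each $\pi\in\mathcal D$ is bounded below on $K$. Put

$$f_\pi(y)=N+\lfloor\min_K\pi y\rfloor-\pi y.$$

Then $f_\pi\le N$ on $K$, and $f_\pi(p)>0$ for every $\pi$ in the system of Lemma 3.1. A *tangent* is a function

$$\ell=\sum_{\pi\in S}(2k_\pi f_\pi-k_\pi^2),$$

where $S\subseteq\mathcal D$ is linearly independent and $k_\pi\in\{1,\dots,N\}$. Tangents have integer coefficients and are at most $dN^2$ on $K$. The zero function is a tangent, with $S=\emptyset$.

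Suppose that all tangents are at most an integer $\tau$ on the current polyhedron. We show that three rounds lower this bound to $\tau-1$. Starting from $dN^2$, the bound then reaches $-1$ after $r-1$ rounds, and the polyhedron is empty.

*First round.* We obtain, for every tangent $\ell$,

$$\begin{aligned}\ell\pm(f_\pi-k_\pi)&\le\tau&&(\pi\in S),\\ \ell+f_\pi&\le\tau&&(\pi\in\mathcal D\setminus\operatorname{span}S).\end{aligned}\tag{3.3}$$

Indeed, changing $k_\pi$ by $\pm1$ turns $\ell$ into $\ell\pm2(f_\pi-k_\pi)-1$. Averaging the bounds for the two tangents gives $\ell\pm(f_\pi-k_\pi)\le\tau+\frac12$, and we round. The second line is the case in which $k_\pi$ goes from 0 to 1. We cannot raise $k_\pi=N$, but in that case the required inequality follows from $f_\pi\le N$.

*Second round.* For each $S$, fix a basis of the lattice $\mathbb Z^d\cap\operatorname{span}S$. Subtract integer combinations of $S$ to bring each basis vector to the form $u=\sum_{\pi\in S}\mu_\pi\pi$ with $0\le\mu_\pi<1$. By (3.3) and $\ell\le\tau$,

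$$d(\ell-\tau)+\sum_{\pi\in S}\mu_\pi(f_\pi-k_\pi)\le0.\tag{3.4}$$

The linear part of (3.4) is integral, so we may round it.

Suppose that $p$ survives both rounds and $\ell(p)=\tau$. By (3.3), $f_\pi(p)=k_\pi$ for $\pi\in S$, so $\pi p$ is an integer for these $\pi$. Also by (3.3), every $\pi\in\mathcal D$ with $f_\pi(p)>0$ lies in $\operatorname{span}S$. Lemma 3.1 now shows that $\pi y=\pi p$ $(\pi\in S)$ has no integer solution.

By the integer Farkas lemma, one of our vectors $u$ has $up\notin\mathbb Z$. For this $u$, (3.4) is tight at $p$, and its linear part takes a non-integer value there. The rounded inequality therefore excludes $p$, a contradiction.

*Third round.* We now have $\ell<\tau$ on the whole polyhedron, and rounding gives $\ell\le\tau-1$.

Let $\mathcal A$ consist of the linear parts of the tangents, of (3.3) and of (3.4), with both signs. These do not depend on $\beta$, and for fixed $d$ their number is polynomial in $|\mathcal D|$.

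Q.E.D.

Put $Q=2(d^rE)^d$. A *reduced expression* is either a linear function, called a *leaf*, or has the form

$$\Big\lceil\sum_{i=1}^q\mu_ig_i\Big\rceil,\qquad 1\le q\le d+1,\quad 0<\mu_i<1,\tag{3.5}$$

where the $g_i$ are reduced and the $\mu_i$ have a common denominator at most $Q$. Its *nodes* are itself and, in case (3.5), the nodes of the $g_i$. Its *height* is the nesting depth of its round-ups.

**Theorem 3.3:** There is a polylogarithmic family $\mathcal T$ of reduced expressions of height at most $r$, with leaves among $\beta_1,\dots,\beta_\nu$, with the following property. For every $\beta\in\mathbb Z^\nu$, the system $My\ge\beta$ has an integer solution if and only if $G(\beta)\le0$ for all $G\in\mathcal T$.

*Proof:* We define families $\mathcal G_k$ of expressions $g$, each with an integer *normal* $u_g$. The family $\mathcal G_0$ consists of the $\beta_i$, with normals $M_i$.

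To form $\mathcal G_{k+1}$, keep $\mathcal G_k$ and consider each representation $u=\sum\mu_iu_{g_i}$ of a vector $u\in\mathcal A$, where $\mu_i>0$ and the $g_i\in\mathcal G_k$ have independent normals. Add the expression

$$\Big\lceil\sum(\mu_i-\lfloor\mu_i\rfloor)g_i\Big\rceil\quad\text{with normal}\quad\sum(\mu_i-\lfloor\mu_i\rfloor)u_{g_i},$$

omitting zero terms and empty sums.

The normals in $\mathcal G_k$ have entries at most $d^kE$ in absolute value. By Cramer's rule, the members of $\mathcal G_{r-1}$ are reduced. Each is nondecreasing in $\beta$ and satisfies $g(My)=u_gy$ for integer $y$. Their number is polylogarithmic, because

$$|\mathcal G_{k+1}|\le|\mathcal G_k|+|\mathcal A|(|\mathcal G_k|+1)^d.$$

Now consider the cone of nonnegative relations $\sum\mu_gu_g=0$, $g\in\mathcal G_{r-1}$. Each extreme ray has an integer generator with at most $d+1$ nonzero entries, all at most $Q/2$. For each such generator, put $G=\lceil\sum\mu_gg/Q\rceil$ into $\mathcal T$. This family is again polylogarithmic.

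If $My\ge\beta$ with $y$ integer, then $G(\beta)\le G(My)=0$.

Conversely, suppose there is no integer solution. Let $K_k=\{y\mid u_gy\ge g(\beta),\ g\in\mathcal G_k\}$. Each cut of an $\mathcal A$-round on $K_k$ comes from a basic optimal dual solution $\mu$. Splitting $\mu$ into integer and fractional parts shows that the cut holds on $K_{k+1}$. By Lemma 3.2 and monotonicity, $K_{r-1}$ is empty. By Farkas' lemma, some extreme ray has $\sum\mu_gg(\beta)>0$, and then $G(\beta)>0$.

Q.E.D.

## 4. Improving a Dual Without Copying It

A *layer* is a map $(v,\sigma)\mapsto\lceil\alpha\sigma+\lambda v\rceil$ with rational $\lambda$ and rational $\alpha>0$. A *nest* $\Phi(v,\zeta)$ applies a sequence of layers to the number $\zeta$, keeping $v$ fixed. If $F$ is a Chvátal expression, so is $\Phi(v,F(v))$, and $F$ occurs in it once.

Fix $J$ and an integer vector $w$. Put

$$\Lambda=A\mathbb Z^n\times\mathbb Z,\qquad \Sigma=\{(a_j,w_j)\mid 1\le j\le n\}\cup\{(-a_j,-w_j)\mid j\in J\}.$$

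For $(v,\zeta)\in\Lambda$, consider the system

$$Ax=v,\qquad wx=\zeta,\qquad x_j\ge0\ \ (j\notin J),\qquad x\text{ integer}.\tag{4.1}$$

Lemma 2.3 rewrites it as $My\ge\beta(v,\zeta)$, $y\in\mathbb Z^d$. Here $M$ has at most $n+2$ rows, $\beta$ is linear and integer-valued on $\Lambda$, and we may take

$$E=d\Delta^2(1+\|w\|_1).$$

Substitute $\beta(v,\zeta)$ into the members of $\mathcal T$, and call the results *tests*. Every node of a test is integer-valued on $\Lambda$. Every test is nonpositive on $\Sigma$, since (4.1) is solvable there.

**Lemma 4.1:** Let $G$ be a test and let $\Omega\subseteq\Lambda$ be finite. There is a nest $\Phi$ with $(2d+\log E)^{O(r)}$ layers such that:

(i) $\Phi(v,\zeta)\le\zeta$ on $\Sigma$;

(ii) $\Phi(v,\zeta)\ge\zeta$ on $\Omega$;

(iii) $\Phi(v,\zeta)\ge\zeta+1$ at the points of $\Omega$ where $G>0$.

Each layer has length polynomial in the length of $G$, the size of $(A,w)$, and the largest size of a point of $\Omega$.

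*Proof:* We shall accumulate $D\zeta+G$ in one running total, where $D$ is a large integer. The leaves of $G$ depend on $\zeta$, which a layer cannot see. However, the running total determines $\zeta$ up to a small error, and we arrange for the round-ups to absorb that error.

*Step 1: Preparations.* For a node $g$, let $\bar g$ be the linear function obtained by erasing all round-ups. This is the *carrier* of [3]. By induction on height,

$$0\le g-\bar g\le T,\qquad T=(d+2)^r.$$

Let $t$ be the least integer with $2^t\ge8Q(d+1)T$.

By Farkas' lemma there is a rational linear function $\eta$, nonnegative on $\Sigma$, which vanishes at $p\in\Sigma$ only if $-p\in\operatorname{cone}\Sigma$. Scale it so that $|\eta|\le1/(8Q)$ on $\Sigma\cup\Omega$. Let $\delta$ be the least of $1/(8Q)$ and the positive values of $\eta$ on $\Sigma$. We claim that

$$p\in\Sigma,\ \eta(p)=0\quad\Longrightarrow\quad g(p)=\bar g(p)\text{ for every node }g.\tag{4.2}$$

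Indeed, $\bar G\le G\le0$ on $\Sigma$, so $\bar G\le0$ on $\operatorname{cone}\Sigma$. Both $p$ and $-p$ lie in this cone, so $\bar G(p)=0=G(p)$. The coefficients in (3.5) are positive, so equality passes down to every node.

*Step 2: The intended totals.* We describe a sequence of *moves*, called ADD($g$), which leads from an integer-valued function $\sigma$ on $\Lambda$ to $\sigma+g$.

If $g$ is a leaf, add it in one move. If $g=\lceil\sum\mu_ig_i\rceil$, write $k_i=\lfloor2^t\mu_i\rfloor$ with $t$ binary digits. For each digit position, beginning with the most significant, double the total in one move. Then perform ADD($g_i$) for each $i$ whose digit is 1. After all $t$ positions the total is $2^t\sigma+\sum k_ig_i$. A *closing move* replaces it by $\sigma+g$.

If $S_k$ is the largest number of moves at height at most $k$, then $S_0=1$ and $S_{k+1}\le t(1+(d+1)S_k)+1$. Thus ADD($G$) has at most

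$$((d+3)t)^r=(2d+\log E)^{O(r)}$$

moves. We start it from $D\zeta$ and record two facts.

(a) Each total has the form $2^s(D\zeta+e)$. Here $0\le s\le rt$, and $e$ is a combination of at most $(d+1)r+1$ nodes whose coefficients lie in $[0,1]$ and are multiples of $2^{-s}$. Neither $s$ nor $e$ depends on $D$.

This follows by induction on height. After $i$ doublings in a call started at $\sigma$, the total between subcalls is $2^i\sigma+\sum k'_jg_j$ with integers $0\le k'_j<2^i$. So each open call contributes at most $t$ to $s$ and at most $d+1$ terms to $e$.

(b) Each move from a total $\sigma$ to the next total $\sigma'$ can be written

$$\sigma'=\lceil\xi\rceil,\qquad \xi=\alpha\sigma+\ell+\varepsilon.\tag{4.3}$$

Here $\alpha\in\{1,2,2^{-t}\}$, and $\ell$ is linear in $(v,\zeta)$ and independent of $D$. On $\Lambda$, the values of $\xi$ lie in $q^{-1}\mathbb Z$ for some positive integer $q\le Q$. Finally, $0\le\varepsilon\le1/(8Q)$.

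For a doubling or the addition of a leaf this is clear, with $\varepsilon=0$. For a closing move, let $\xi$ be the total at the start of the call plus $\sum\mu_ig_i$. Then (4.3) holds with $\alpha=2^{-t}$ and

$$\ell=\sum(\mu_i-2^{-t}k_i)\bar g_i,\qquad \varepsilon=\sum(\mu_i-2^{-t}k_i)(g_i-\bar g_i).$$

The choice of $t$ gives the bound on $\varepsilon$.

*Step 3: Replacing moves by layers.* Consider the move (4.3) from $\sigma=2^s(D\zeta+e)$. Write $\bar e=\lambda v+\kappa\zeta$, and define

$$\tilde\zeta=\frac{2^{-s}\sigma-\lambda v}{D+\kappa}.$$

We replace the move by

$$(v,\sigma)\longmapsto\big\lceil\alpha\sigma+(\ell-\eta)(v,\tilde\zeta)\big\rceil.\tag{4.4}$$

The quantity being rounded is linear in $v$ and $\sigma$ alone.

Let $\kappa'$ be the coefficient of $\zeta$ in $\ell-\eta$. When $\sigma$ has its intended value, $\tilde\zeta=\zeta+(e-\bar e)/(D+\kappa)$. The quantity rounded in (4.4) is then

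$$\xi-\varepsilon-\eta+\varepsilon',\qquad \varepsilon'=\frac{\kappa'(e-\bar e)}{D+\kappa}.\tag{4.5}$$

By (a), $0\le e-\bar e\le((d+1)r+1)T$. Choose $D$ so large that $D>|G|$ on $\Omega$ and, for every move,

$$D+\kappa>0,\qquad |\varepsilon'|\le\delta,\qquad \alpha+\frac{2^{-s}\kappa'}{D+\kappa}>0.$$

The last condition makes (4.4) a layer.

At a point of $\Omega$, (4.5) is at least $\xi-3/(8Q)$. Since $\xi\ge\lceil\xi\rceil-1+1/Q$, the layer returns at least $\sigma'$.

At a point of $\Sigma$, either $\eta\ge\delta$, or $\eta=0$ and then $\varepsilon'=0$ by (4.2). In both cases (4.5) is at most $\xi$, so the layer returns at most $\sigma'$.

Layers are nondecreasing in $\sigma$. Their composition therefore takes $D\zeta$ to at least $D\zeta+G$ on $\Omega$, and to at most $D\zeta+G$ on $\Sigma$. Place the layer $\lceil D\zeta\rceil$ first and the layer $\lceil\sigma/D\rceil$ last. The resulting nest is at least $\zeta+\lceil G/D\rceil$ on $\Omega$ and at most that on $\Sigma$. This gives (i)–(iii).

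The carriers have size polynomial in the length of $G$. The function $\eta$ can be taken to be a multiple of a sum of at most $2n$ basic Farkas certificates. Hence $\delta$, each $\ell$ and $\bar e$, and an adequate $D$ have size polynomial in the stated quantities.

Q.E.D.

**Proposition 4.2:** Let $\mathcal B$ be a finite set on which $z_{J,w}$ is finite, and let $\gamma\ge0$ be an integer. Let $F$ be an integer-valued $(J,w)$-feasible Chvátal expression with $F\ge z_{J,w}-\gamma$ on $\mathcal B$. Then there is a nest $\Phi$ with at most

$$\gamma\,\Theta\,(2d+\log E)^{O(r)}$$

layers such that $\Phi(v,F(v))$ is $(J,w)$-feasible and equals $z_{J,w}$ on $\mathcal B$. One can take $\Theta=|\mathcal T|$ in general, and $\Theta=1$ if $\mathcal B$ is a single point.

*Proof:* Apply Lemma 4.1 to each test, with

$$\Omega=\{(b,\zeta)\mid b\in\mathcal B,\ \zeta\in\mathbb Z,\ z_{J,w}(b)-\gamma\le\zeta\le z_{J,w}(b)\}.$$

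By (i) and monotonicity, each of the resulting nests preserves $(J,w)$-feasibility. By (ii) and (2.1), the pair formed by $b\in\mathcal B$ and the current value at $b$ stays in $\Omega$, and that value never falls.

If the value is $\zeta<z_{J,w}(b)$, then (4.1) has no solution at $(b,\zeta)$. Some test is positive there, and by (iii) its nest raises the value. For one point $b$, apply such a nest at most $\gamma$ times. In general, run through the nests of all the tests $\gamma$ times.

Q.E.D.

**Corollary 4.3:** Let $c$ be integer and $b$ feasible, and let $\gamma$ be the difference between $z(b)$ and the value of the linear relaxation. Some optimal dual has at most

$$1+\gamma\,\big(2d+\log\Delta+\log(1+\|c\|_1)\big)^{O(d^6)}$$

round-ups.

*Proof:* In Proposition 4.2 take $J=\emptyset$, $w=c$ and $F(v)=\lceil\lambda v\rceil$, where $\lambda$ is optimal for the dual of the linear relaxation.

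Q.E.D.

## 5. Singly Exponential Length Suffices

We now remove the dependence of the number of round-ups on $b$ and $c$. Let $\Gamma$ be as in (1.1), with a sufficiently large absolute constant.

**Theorem 5.1:** Every feasible $b$ has an optimal dual with at most $\Delta\Gamma$ round-ups and length at most $\Delta\Gamma L^{O(1)}$. In particular, its length is at most $2^{L^{O(1)}}$.

**Theorem 5.2:** There is a Gomory expression of length at most $2^{L^{O(1)}}$ which equals $z(b)$ for every feasible $b$. There is also one with at most $\Delta(2+\log\Delta)^{C(n)}$ round-ups and length at most $L^{O(1)}$ times this bound, where $C(n)$ depends only on $n$.

Call a basis $B$ *dual feasible* if its reduced cost vector $\bar c=c-\lambda A$ is nonnegative. A feasible $b$ has *type* $(B,J)$ if $B$ is dual feasible, the basic solution $x^*$ of $Ax=b$ is nonnegative, and $J=\{j\mid x_j^*\ge d\Delta\}$. Every feasible $b$ has a type, and $J\subseteq B$. We call $b$ *small* for its type if all $x^*_j<d\Delta+1$.

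The first lemma is the proximity argument of [9].

**Lemma 5.3:** Let $b$ have type $(B,J)$. Let $x$ be an integer solution of $Ax=b$ with $x_j\ge0$ for $j\notin J$. Then there is an integer solution $x'\ge0$ with $\|x'-x^*\|_\infty\le d\Delta$ and $x'_j\le x_j$ for $j\notin B$.

*Proof:* Write $x-x^*=\sum_{i=1}^{d}\mu_ig_i$, where $\mu_i\ge0$ and the $g_i$ are integer vectors in the kernel of $A$, conforming in sign to $x-x^*$, with $\|g_i\|_\infty\le\Delta$. This is possible by Carathéodory's theorem and Cramer's rule.

Put $x'=x-\sum\lfloor\mu_i\rfloor g_i$. Each $x'_j$ lies between $x_j$ and $x^*_j$, and within $d\Delta$ of $x_j^*$. The first property gives $x'_j\ge0$ for $j\notin J$ and $x'_j\le x_j$ for $j\notin B$. The second gives $x'_j\ge0$ for $j\in J$.

Q.E.D.

The next proof introduces the objective one binary digit at a time, as was done for 0/1 polytopes in [5].

**Lemma 5.4:** Let $\mathcal B$ be a set of small right-hand sides of type $(B,J)$. There is a $(J,c)$-feasible Chvátal expression equal to $z$ on $\mathcal B$, with at most $\Theta\Delta\Gamma$ round-ups and length at most $\Theta\Delta\Gamma L^{O(1)}$. Here $\Theta=1$ if $\mathcal B$ is a single point. In general $\Theta\le(2+\log\Delta)^{C'(n)}$, with $C'(n)$ depending only on $n$.

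*Proof:* For $b\in\mathcal B$, let $X_b$ be the set of feasible solutions whose nonbasic coordinates are at most $d\Delta$. If $w\ge0$ vanishes on $B$, Lemma 5.3 gives

$$z_{J,w}(b)=\min\{wx\mid x\in X_b\}.\tag{5.1}$$

In the space of the $d$ nonbasic coordinates, consider the cone

$$\{w\mid we\ge0\text{ for all integer }e\text{ with }\|e\|_\infty\le d\Delta,\ \bar ce\ge0\}.$$

It contains $\bar c$. It lies in the nonnegative orthant, because the unit vectors are among the $e$. By Carathéodory's theorem and Cramer's rule,

$$\bar c=\sum_{i=1}^d\theta_iw^i,$$

where the $\theta_i\ge0$ are rational of size $L^{O(1)}$, and the $w^i$ are integer vectors of the cone with entries at most $(d^2\Delta)^d$.

A minimizer of $\bar c$ over $X_b$ minimizes every $w^i$ over $X_b$, by the definition of the cone. Hence

$$z(b)=\lambda b+\sum_i\theta_iz_{J,w^i}(b)\qquad(b\in\mathcal B).$$

It suffices to find, for each $i$, a $(J,w^i)$-feasible expression $F_i$ equal to $z_{J,w^i}$ on $\mathcal B$. We can then take $\lambda v+\sum\theta_iF_i(v)$.

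For $w=0$ the zero expression serves. Given an integer $w\ge0$ vanishing on $B$, put $w'=\lfloor w/2\rfloor$, and suppose that an integer-valued $F'$ serves for $w'$. Then $2F'$ is $(J,w)$-feasible, since $2w'\le w$ and both vectors vanish on $J$. Evaluating $w$ at a minimizer for $w'$ in (5.1) gives

$$z_{J,w}(b)\le2F'(b)+d^2\Delta.$$

Proposition 4.2, with $\gamma=d^2\Delta$, yields an expression for $w$ in which $F'$ occurs once.

Each $w^i$ is reached in at most $1+d\log(d^2\Delta)$ such stages, and $\log E=O(d\log(2d\Delta))$ in all of them. This gives the bounds on $\Theta$ and on the number of round-ups.

All points of the sets $\Omega$ have size $L^{O(1)}$, since the members of $\mathcal B$ are small. Every test has length at most $(d+2)^rL^{O(1)}$. By Lemma 4.1, each layer has length at most $(d+2)^{O(r)}L^{O(1)}$, and the first factor is absorbed in $\Gamma$.

Q.E.D.

*Proof of Theorems 5.1 and 5.2:* Let $b$ have type $(B,J)$. Put

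$$k_j=\lfloor x^*_j-d\Delta\rfloor\quad(j\in J),\qquad b^\circ=b-\sum_{j\in J}k_ja_j.$$

The solution $x'$ of Lemma 5.3 has $x'_j\ge k_j$ for $j\in J$. So $b^\circ$ is feasible, and it is small of type $(B,J)$.

Let $F$ be $(J,c)$-feasible with $F(b^\circ)=z(b^\circ)$. By subadditivity,

$$z(b)\le z(b^\circ)+\sum k_jc_j\le F(b)+\sum k_j\big(F(-a_j)+c_j\big)\le F(b)\le z(b).$$

Thus $F$ is also an optimal dual for $b$. Lemma 5.4 with $\mathcal B=\{b^\circ\}$ proves Theorem 5.1.

For Theorem 5.2, first take the maximum of these expressions over all types and all their small right-hand sides. By weak duality and the last display, the maximum equals $z(b)$ for every feasible $b$. Each basis has at most $\Delta(d\Delta+1)^m$ small right-hand sides, so the total length is $2^{L^{O(1)}}$.

Alternatively, apply Lemma 5.4 once for each type, with $\mathcal B$ the set of all its small right-hand sides. There are at most $3^n$ types. The maximum of the resulting expressions satisfies the second assertion.

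Q.E.D.

**Corollary 5.5:** Fix $n\ge4$, and consider programs with $n$ variables and maximal minors at most $\Delta$ in absolute value. The number of round-ups needed in the worst case lies between

$$\lfloor\Delta/4\rfloor\qquad\text{and}\qquad\Delta(2+\log\Delta)^{O(1)}.$$

This holds both for an optimal dual and for a Gomory expression equal to $z$ at all feasible right-hand sides.

*Proof:* The upper bounds are Theorems 5.1 and 5.2. For duals, the lower bound is Theorem 2.1, padded with zero columns of zero cost.

Given a Gomory expression $G$ for $z$, replace each maximum by an argument attaining it at $b$. This gives a Chvátal expression $F\le G$ with $F(b)=z(b)$ and no more round-ups. Since $F(a_j)\le z(a_j)\le c_j$, it is an optimal dual, and the same lower bound applies.

Q.E.D.

## 6. The Gap and the Dimension Multiply

Corollary 4.3 pays a price exponential in a power of $d$ for each unit of the integrality gap. We now show that an exponential price per unit is unavoidable.

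Let $k$ and $h$ be positive integers. Consider

$$\begin{aligned}\min\ &-u\\ \text{subject to }\ &y_i+\bar y_i=1&&(i=1,\dots,k),\\ &h\Big(\sum_{p_i=0}y_i+\sum_{p_i=1}\bar y_i\Big)-u-s_p=0&&(p\in\{0,1\}^k),\\ &y,\ \bar y,\ u,\ s\ge0\text{ and integer}.\end{aligned}\tag{6.1}$$

The solutions of the equations are parametrized by $(y,u)$, so $d=k+1$. Every feasible integer point has $u=0$. In the linear relaxation, opposite vertices $p$ give $u\le hk/2$, with equality possible at the centre of the cube. The gap is therefore $\gamma=hk/2$.

Above each edge of the cube lies a triangle like that of Theorem 2.1. The horizontal sections are cubes with their corners removed, as in Chvátal, Cook and Hartmann [7]. We show that the costs of these two examples multiply.

**Theorem 6.1:** If an optimal dual of (6.1) has $\rho$ round-ups, then

$$\rho+1\ \ge\ \frac{(h+1)2^{k-1}}{d}\ \ge\ \frac{\gamma\,2^{d-1}}{d^2}.$$

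*Proof:* Write (6.1) as $(\mathrm{IP}_b)$. A *derivation* is a tree of affine functions on $\{x\mid Ax=b\}$, of the following kind.

- A leaf is zero or a positive multiple of a variable.
- A binary node is the sum of its children.
- A unary node is nonnegative at every integer solution of $Ax=b$ at which its child is nonnegative.

We first turn an optimal dual $F$ into a derivation of $-u$ with at most $d(\rho+1)$ nonzero leaves. For a subexpression $G$, put

$$\langle G\rangle(x)=\sum_jG(a_j)x_j-G(b).$$

This vanishes when $G$ is linear, and it respects sums and nonnegative multiples. For a round-up,

$$\langle\lceil G\rceil\rangle=\langle G\rangle+\mu x-\theta,\qquad\mu\ge0,\quad 0\le\theta<1.$$

Minimize $\mu x$ over the linear relaxation, and let $\mu'\ge0$ be the reduced cost vector at an optimal basis. It has at most $d$ nonzero entries, and $\mu x-\mu'x$ is a nonnegative constant on $\{x\mid Ax=b\}$. Since $\langle\lceil G\rceil\rangle$ is integer-valued at integer points, it follows from $\langle G\rangle+\mu'x$ by a unary step. Each round-up thus costs at most $d$ leaves.

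Finally, $-u=\langle F\rangle+\sum_j(c_j-F(a_j))x_j$, which costs at most $d$ more leaves in the same way.

Now fix an edge $\{p,p'\}$ of the cube. Every function $f$ in the derivation is nonnegative at the feasible points $(y,u)=(p,0)$ and $(p',0)$. Define

$$\phi_p(f)=\max\{u\in\{0,\dots,h\}\mid f(p,u)\ge0\},\qquad\phi(f)=\phi_p(f)+\phi_{p'}(f).$$

Let $q(f)$ count the leaves in the subtree of $f$ that are positive multiples of $s_p$ or $s_{p'}$. We claim that

$$\phi(f)\ge h+1-q(f),\qquad\text{and}\qquad\phi(f)=2h\ \text{ if }q(f)=0.\tag{6.2}$$

The leaves counted by $q$ have $\phi=h$, and all other leaves have $\phi=2h$. A unary step cannot lower $\phi$.

Let $f=f_1+f_2$. If one summand has $\phi=2h$, it is nonnegative on both segments $\{p\}\times[0,h]$ and $\{p'\}\times[0,h]$. Then $\phi(f)$ is at least the value of $\phi$ at the other summand, and (6.2) follows.

Otherwise $q(f_1),q(f_2)\ge1$, and the coefficient of $u$ in $f_i$ is some $-\alpha_i<0$. Put $\theta=\alpha_1/(\alpha_1+\alpha_2)$. Then

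$$f\big(p,\ \theta\phi_p(f_1)+(1-\theta)\phi_p(f_2)\big)=f_1(p,\phi_p(f_1))+f_2(p,\phi_p(f_2))\ge0,$$

and likewise at $p'$. Rounding the two heights down loses less than 2 in total. Since $\phi$ is integer-valued,

$$\phi(f)\ge\min_i\phi(f_i)-1\ge h-\max_iq(f_i)\ge h+1-q(f).$$

This proves (6.2).

At the root, $\phi(-u)=0$. So at least $h+1$ leaves are multiples of $s_p$ or $s_{p'}$. Summing over $2^{k-1}$ disjoint edges gives $(h+1)2^{k-1}\le d(\rho+1)$. The second inequality of the theorem follows from $h\ge2\gamma/d$.

Q.E.D.

The dependence on the dimension is not settled exactly. Theorem 6.1 has an exponent linear in $d$ and uses exponentially many rows, while Corollary 4.3 has an exponent polynomial in $d$. When $n$ varies, we do not know whether the bound $2^{L^{O(1)}}$ of Theorem 5.1 can be lowered to $2^{O(L)}$.
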